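# KAM Theory Meets Cell Counting: A Short Proof That Hamiltonian Neural Networks with Non-Zero Training Loss Have Invariant Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian neural network trained on an integrable system is a perturbation of that system. Chen, Matsubara, and Yaguchi showed that, with high probability, such a network has invariant tori even if its training loss is not zero. They reach the threshold of the Kolmogorov–Arnold–Moser (KAM) theorem through covering numbers, chaining, a Rademacher bound, and the Poincaré and Sobolev inequalities. We give a proof that uses none of these tools. The phase space is cut into finitely many cells, and with high probability each cell receives a fixed fraction of the data. A network whose gradient is wrong at one point is wrong on a whole cell, so its training loss cannot be small. The proof needs only a binomial tail estimate and the mean value theorem, and it also applies to the mean squared error.

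## Introduction

A Hamiltonian system with energy function $H$ is governed by

$$\frac{\mathrm du}{\mathrm dt}=S\nabla H(u),\qquad u\in\mathbb R^N,\quad N=2M, \tag{1}$$

where $S$ is an invertible skew-symmetric matrix. A Hamiltonian neural network (HNN) replaces $H$ by a network $H_{\mathrm{NN}}$ whose gradient is fitted to $n$ samples of $\nabla H$ (Greydanus, Dzamba, and Yosinski 2019). The fit is rarely exact, so one would like to know whether the quasi-periodic motions of an integrable target survive in the model.

The main theorem of Chen, Matsubara, and Yaguchi (2022, Theorem 10), hereafter CMY, gives a positive answer. Let $\varepsilon_0$ be the threshold of the KAM theorem, $L_{\mathrm{train}}$ the training loss, and $R_n$ a bound on the Rademacher complexity. For suitable constants $c_1,c_2,c_3$, the model has invariant tori with probability at least $1-\delta$, where

$$\delta=\exp\left(-n\left(\frac{\varepsilon_0-c_1L_{\mathrm{train}}-c_2R_n}{c_3}\right)^2\right) \tag{2}$$

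and the numerator is understood to be positive.

The work lies in passing from a small loss at the data to a small error everywhere. CMY first bound the expected loss by statistical learning theory. They convert this into a uniform bound by two functional inequalities, record the outcome as their Assumption 5, and obtain (2) by substitution. We do not assume that bound or use any of their lemmas. We go from the data to the uniform error directly, without estimating the expected loss.

This paper provides the following.

1. **An elementary proof of the theorem of CMY** (Lemma 1 and Theorems 3 and 4). It holds for every loss exponent $p>1$, whereas the original proof needs $p>2M$.
2. **A sharper form of the conclusion.** On a single event, whose complement has exponentially small probability, all networks with loss below a fixed level have invariant tori.

The Appendix contains two complements that the proof does not use. The first justifies stating the KAM threshold in the uniform norm, which CMY take as given. The second recovers their intermediate $L^\infty$ estimate without its complexity term.

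## Related work

We know of no proof of the theorem other than that of CMY. Chen and Tao (2021) use KAM-type techniques to bound the prediction error of learned symplectic maps, assuming that the learned generating function is accurate on a complex domain.

The ideas behind our argument are familiar in other settings. Xu and Mannor (2012) derive generalization bounds by partitioning the sample space and counting the data in each part. Sampling inequalities bound a function by its values at scattered points together with a bound on its derivatives (e.g., Wendland and Rieger 2005), and Jalalian et al. (2025) apply them to kernel methods for Hamiltonian systems. Finlay et al. (2018) and Shin, Darbon, and Karniadakis (2020) combine the regularity of a network with the fact that random samples fill the domain. Our tail estimate is that of Chernoff (1952), and the Appendix uses the standard proof of Morrey's inequality (Evans 2010, Section 5.6). Our contribution is to show that a one-sided cell count replaces the whole statistical and functional-analytic part of the proof of CMY.

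## Brief review of integrable systems and the KAM theory

Two classical results are needed to formulate the theorem. Like CMY, we quote them.

**Theorem 1** (Liouville–Arnold; Arnold 1989, Chapter 10). *Suppose that (1) has $M$ smooth first integrals with independent gradients and vanishing mutual Poisson brackets, and that one of their common level sets is compact and connected. Then a neighborhood of this set has smooth canonical coordinates $u=\phi(\theta,J)$, with $\theta\in\mathbb T^M$ and $J$ in an open subset of $\mathbb R^M$, in which $H\circ\phi=H_0(J)$.*

We fix an open cube $\mathcal U$ whose closure lies in the range of $J$, and put $\Omega=\phi(\mathbb T^M\times\overline{\mathcal U})$.

**Theorem 2** (KAM; Koudjinan 2020; see also Pöschel 1982 and Bounemoura 2020). *Let $M\ge2$, and let $H_0$ be $C^\infty$ with $\det\partial^2H_0/\partial J^2\ne0$ on a neighborhood of $\overline{\mathcal U}$. For each $\eta\in(0,1)$ there is an $\varepsilon_*>0$ with the following property. If $F$ is smooth and $\|F\|_{C^{2M+1}(\mathbb T^M\times\mathcal U)}<\varepsilon_*$, then the flow of $H_0+F$ has invariant $M$-dimensional tori that carry quasi-periodic motions and fill at least the fraction $1-\eta$ of $\mathbb T^M\times\mathcal U$.*

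We fix an arbitrary $\eta$ and say that an energy function $f$ *has invariant tori* if this conclusion holds for $f\circ\phi$.

## Main Results

### Setting

The following assumptions are Assumptions 1–4 of CMY together with the hypotheses of their Theorem 7.

**Assumption 1.** The target system satisfies the hypotheses of Theorems 1 and 2.

**Assumption 2.** The data $u_1,\dots,u_n$ are independent samples from a distribution $P$ on a compact phase space containing $\Omega$. It has a density $f_P$ with $m:=|\Omega|\inf_\Omega f_P>0$, where $|\cdot|$ denotes volume.

**Assumption 3.** The class $\mathcal F$ consists of the perceptrons of a given architecture,

$$f(u)=A_{r+1}z_r+b_{r+1},\qquad z_j=\sigma_j(A_jz_{j-1}+b_j),\qquad z_0=u,$$

with operator norms $\|A_j\|<c_{A_j}$ and with $\|b_j\|\le B$. The activation functions are $C^\infty$ and satisfy $|\sigma_j'|,|\sigma_j''|\le c_\sigma$.

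We allow $0<B\le\infty$; the class of CMY has $B=\infty$. We disregard the degenerate case in which all networks are constant on $\Omega$.

Fix $p>1$. The pointwise loss and the training loss are

$$\ell_f(u)=\|\nabla H(u)-\nabla f(u)\|_p^p,\qquad L(f)=\frac1n\sum_{i=1}^n\ell_f(u_i).$$

Additive constants do not affect (1). Following CMY, we therefore measure the error in the energy after removing its mean:

$$d(f)=\sup_\Omega\left|H-f-\frac1{|\Omega|}\int_\Omega(H-f)\,\mathrm du\right|.$$

### $L^\infty$ estimate by counting data in cells

Rescaling $\theta$ and $J$ turns $\phi$ into a smooth map $\psi$ from $I=[0,1]^N$ onto $\Omega$ that is injective on the interior of $I$. Its Jacobian determinant is constant because $\phi$ is canonical. Hence $P(\psi(Q))\ge m|Q|$ for every open cube $Q\subset I$. For $x\in I$, put

$$w_f(x)=(H-f)(\psi(x)),\qquad g_f(x)=\|(\nabla H-\nabla f)(\psi(x))\|_p .$$

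**Lemma 1.** *There are constants $\kappa,\Lambda>0$ such that, for all $f\in\mathcal F$ and $x,y\in I$,*

$$|w_f(x)-w_f(y)|\le\kappa\int_0^1g_f\big((1-t)x+ty\big)\,\mathrm dt, \tag{3}$$

$$|g_f(x)-g_f(y)|\le\Lambda\|x-y\|_\infty . \tag{4}$$

*Proof.* Differentiating $w_f$ along the segment from $x$ to $y$ gives (3) with $\kappa=\max_I\sum_{i,j}|\partial_j\psi_i|$. By the chain rule, in Euclidean operator norms,

$$\|Dz_j\|\le c_\sigma c_{A_j}\|Dz_{j-1}\|,\qquad \|D^2z_j\|\le c_\sigma c_{A_j}^2\|Dz_{j-1}\|^2+c_\sigma c_{A_j}\|D^2z_{j-1}\|.$$

Thus the gradient and the Hessian of $f$ are bounded uniformly over $\mathcal F$. The derivative of $(\nabla H-\nabla f)\circ\psi$ is then uniformly bounded on $I$, which gives (4). ∎

**Theorem 3.** *Let $k\ge1$ be an integer and $q=mk^{-N}$. There is an event $E_k$ of probability at least $1-k^Ne^{-nq/8}$ on which every $f\in\mathcal F$ satisfies*

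$$d(f)\le\kappa\left[\left(\frac{2L(f)}q\right)^{1/p}+\frac\Lambda k\right]. \tag{5}$$

*Proof.* Cut $I$ into $k^N$ open cubes $Q$ of side $1/k$, and let $Z_Q$ be the number of data in $\psi(Q)$. Let $E_k$ be the event that $Z_Q\ge nq/2$ for every $Q$. Each $Z_Q$ is binomial with success probability at least $q$, so Markov's inequality gives

$$\Pr(Z_Q<nq/2)\le2^{nq/2}\,\mathbb E\,2^{-Z_Q}\le2^{nq/2}(1-q/2)^n\le e^{-nq/8}.$$

The last step uses $(1-\ln2)/2>1/8$. Summing over $Q$ proves the bound on $\Pr(E_k)$.

On $E_k$, the data in any one cell already show that $L(f)\ge\frac q2\inf_Qg_f^p$. By (4), it follows that $g_f\le(2L(f)/q)^{1/p}+\Lambda/k$ on the closure of every cell, and hence on $I$. Finally, (3) gives $d(f)\le\sup_{x,y}|w_f(x)-w_f(y)|\le\kappa\sup_Ig_f$. ∎

### KAM Theory for HNNs

Formula (2) involves two more quantities, $\varepsilon_0$ and $R_n$.

**Definition 1.** A *KAM threshold* is a number $\varepsilon_0>0$ such that every $f\in\mathcal F$ with $d(f)<\varepsilon_0$ has invariant tori.

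This is the meaning of $\varepsilon_0$ in the theorem of CMY and its proof. We return to its existence in Lemma 2.

**Definition 2.** With independent uniform signs $\xi_i=\pm1$, the Rademacher complexity of the losses is

$$\mathcal R_n=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_i\ell_f(u_i),$$

where the expectation is over the signs and the data. We let $R_n$ be any number with $R_n\ge\mathcal R_n$. In particular, any bound on the empirical complexity that is valid for all samples may be used.

We need no upper bound on this quantity. To put our result in the form (2), we only note that

$$nR_n\ge\mathcal R_1=\tfrac12\,\mathbb E\Big[\sup_f\ell_f(u_1)-\inf_f\ell_f(u_1)\Big]>0. \tag{6}$$

The first inequality follows by moving the average over $\xi_2,\dots,\xi_n$ inside the supremum. For the second, take $f\in\mathcal F$ that is not constant on $\Omega$. Then $tf\in\mathcal F$ for $0\le t\le1$, and $t\mapsto\ell_{tf}(u)$ is strictly convex, hence non-constant, wherever $\nabla f(u)\ne0$. Such points $u$ have positive probability.

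**Theorem 4** (CMY, Theorem 10). *Under Assumptions 1–3, let $\varepsilon_0$ be a KAM threshold. There are constants $c_1,c_2,c_3>0$, independent of $n$, the data, and the training method, with the following property. Let $L_{\mathrm{train}}\ge0$ satisfy $c_1L_{\mathrm{train}}+c_2R_n<\varepsilon_0$, and let $\delta$ be given by (2). Then, with probability at least $1-\delta$, every $H_{\mathrm{NN}}\in\mathcal F$ with training loss at most $L_{\mathrm{train}}$ has invariant tori.*

*Proof.* Fix an integer $k\ge\max\{2,\,2\kappa\Lambda/\varepsilon_0\}$, and put

$$q=mk^{-N},\qquad\gamma=\frac q8,\qquad L_0=\frac q2\left(\frac{\varepsilon_0}{2\kappa}\right)^p.$$

On $E_k$, inequality (5) shows that $L(f)<L_0$ implies $d(f)<\varepsilon_0$. Therefore,

$$\text{with probability at least }1-k^Ne^{-\gamma n},\text{ every }f\in\mathcal F\text{ with }L(f)<L_0\text{ has invariant tori.} \tag{7}$$

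It remains to rewrite (7) in the form (2). Set

$$c_1=\frac{\varepsilon_0}{L_0},\qquad c_2=\frac{\varepsilon_0N\ln k}{\gamma\mathcal R_1},\qquad c_3=\frac{\varepsilon_0}{\sqrt\gamma}.$$

By hypothesis, $\tau=1-(c_1L_{\mathrm{train}}+c_2R_n)/\varepsilon_0$ lies in $(0,1]$. Hence $L_{\mathrm{train}}<L_0$, and by (6),

$$\ln\frac1\delta=\gamma n\tau^2\le\gamma n\tau\le\gamma n-\frac{\gamma c_2\,nR_n}{\varepsilon_0}\le\gamma n-N\ln k.$$

Thus $k^Ne^{-\gamma n}\le\delta$, and (7) proves the theorem. ∎

**Remark 1.** The event $E_k$ depends only on the positions of the data. It is the same for all values of $L_{\mathrm{train}}$, so the loss actually observed after training may be inserted in (2). The term $c_2R_n$ serves only to exclude samples that are too small to fill the cells.

**Remark 2.** CMY do not give values for $c_1,c_2,c_3$. The estimate they derive bounds $d(f)^p$, although their Assumption 5 is written with $d(f)$. Passing from that estimate to (2) requires division by $\varepsilon_0^{p-1}$, so their constants depend on $\varepsilon_0$, as ours do.

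For $p>N$ and a fixed confidence level, their estimate asks for a loss of order $\varepsilon_0^p$ and for $n$ of order at least $\varepsilon_0^{-2p}$. Statement (7) asks only for $n$ of order $\varepsilon_0^{-N}\ln(1/\varepsilon_0)$. Theorem 5 in the Appendix shows that, on the same event, $L_0$ can also be taken of order $\varepsilon_0^p$.

CMY take the threshold $\varepsilon_0$ directly from the KAM theorem. However, Theorem 2 requires small derivatives, and a general perturbation that is merely uniformly small can destroy all invariant Lagrangian graphs (Wang 2014). The next lemma, proved in the Appendix, supplies the missing step.

**Lemma 2.** *A KAM threshold exists if $B<\infty$. It also exists for $B=\infty$ if the activation functions have bounded derivatives of orders $1,\dots,2M+2$.*

The second case includes $\tanh$, the logistic sigmoid, and softplus. The first case covers every network considered by CMY, with a threshold that depends on a bound for its biases. If both the biases and the higher derivatives are unbounded, the existence of a common threshold remains a hypothesis of Theorem 4, as it is of the original statement.

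## Concluding Remarks

The persistence of invariant tori in trained HNNs rests on two facts beyond the KAM theorem: the gradients of the networks share a Lipschitz constant, and every cell of a fixed partition receives a fixed fraction of the data. The number of cells grows exponentially with the dimension, and we do not claim that the constants are of practical size. As in CMY, the data are independent and spread over an open region. Data from a few orbits are not covered.

## Appendix

### A. Proof of Lemma 2

Let $l=2M+1$, and let $F_f$ be $(f-H)\circ\phi$ minus its mean, so that $\sup|F_f|=d(f)$.

The derivatives of $f$ of orders $1,\dots,l+1$ are polynomials in the weights and in the values of $\sigma_j',\dots,\sigma_j^{(l+1)}$ at the pre-activations. These values are bounded uniformly over $f\in\mathcal F$ and $u\in\Omega$. Indeed, if $B<\infty$, the pre-activations stay in a fixed compact set, and in the other case boundedness is assumed.

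The functions $F_f$ are therefore bounded in $C^{l+1}(\mathbb T^M\times\overline{\mathcal U})$. By the Arzelà–Ascoli theorem, they form a relatively compact subset of $C^l$.

If no threshold existed, Theorem 2 would give a sequence $f_i\in\mathcal F$ with $\sup|F_{f_i}|\to0$ and $\|F_{f_i}\|_{C^l}\ge\varepsilon_*$. A subsequence of $F_{f_i}$ converges in $C^l$, and its limit must be zero. This is a contradiction. ∎

### B. Sharper Constants for $p>2M$

**Theorem 5.** *Let $p>N$. On $E_k$, every $f\in\mathcal F$ satisfies*

$$d(f)\le\kappa\left[\frac p{p-N}\left(\frac{2L(f)}m\right)^{1/p}+\frac\Lambda k\right]. \tag{8}$$

*Moreover, put $a=\frac1m\big(\frac{2\kappa p}{p-N}\big)^p$. There is a constant $b$ such that, for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$d(f)^p\le aL(f)+b\sqrt{\frac{\ln(4/\delta)}n}\qquad\text{for all }f\in\mathcal F. \tag{9}$$

By (8), the proof of Theorem 4 also works with $L_0=\varepsilon_0^p/a$, where $a$ does not depend on the network class. Inequality (9) is the $L^\infty$ estimate derived by CMY, up to the values of the constants and without the Rademacher term.

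*Proof.* Let $h$ be the step function equal to $\inf_Qg_f$ on each cell $Q$. By (4), $g_f\le h+\Lambda/k$ almost everywhere. The sets $\psi(Q)$ are disjoint, so on $E_k$,

$$L(f)\ge\frac q2\sum_Q\inf_Qg_f^p=\frac m2\int_Ih^p .$$

Fix $x\in I$. For $0<t\le1$, the map $y\mapsto(1-t)x+ty$ sends $I$ into itself with Jacobian determinant $t^N$. Hölder's inequality therefore gives

$$\int_Ig_f\big((1-t)x+ty\big)\,\mathrm dy\le t^{-N/p}\left(\frac{2L(f)}m\right)^{1/p}+\frac\Lambda k .$$

The mean of $H-f$ over $\Omega$ equals $\int_Iw_f$. Averaging (3) over $y$ and using $\int_0^1t^{-N/p}\,\mathrm dt=p/(p-N)$ thus proves (8).

For (9), put $s=\sqrt{\ln(4/\delta)/n}$, and note that $ns^2>1$ and $m\le1$. The gradients of the networks are uniformly bounded, so $d$ is bounded on $\mathcal F$. A sufficiently large $b$ therefore handles the case $s>m/16$.

If $s\le m/16$, take $k=\lfloor(m/(16s))^{1/N}\rfloor\ge1$. Then $q\ge16s$ and $k^N\le1/s\le ns$, so $E_k$ fails with probability at most

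$$ns\,e^{-2ns}\le e^{-ns}\le e^{-ns^2}<\delta .$$

Also, $k^{-p}\le k^{-N}\le2^{N+4}s/m$. Raising (8) to the power $p$ and using $(\alpha+\beta)^p\le2^{p-1}(\alpha^p+\beta^p)$ gives (9). ∎
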